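# A short proof of near optimality for reward-penalty learning in communicating Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns the reward-penalty algorithm of Iki, Horiguchi, Yasuda and Kurano for finite communicating Markov decision processes (MDPs) with unknown transition matrices. We give an elementary proof of their theorem that its average reward tends to the optimum as the discount rate $\tau$ tends to zero. The proof needs no average optimality equation, no prior knowledge of the vanishing discount limit, no mean hitting times and no martingale limit theorem. Under the original hypotheses it shows that the loss is $O(\tau)$, and is zero for all sufficiently small $\tau$. Their companion statement on perturbed matrices is corrected, and two examples are worked out.

**Key words:** Adaptive policy, communicating Markov decision processes, average reward, reward-penalty algorithm, discrepancy function.

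## 1 Introduction and notation

The adaptive control of MDPs has a long history (cf. [6, 10, 12]). Kurano [9] introduced a reward-penalty algorithm for positive transition matrices. Iki, Horiguchi, Yasuda and Kurano [7] carried it over to the communicating case (cf. [1]), and later allowed transient states [8]. The main result of [7], its Theorem 3.2, says that the resulting policies are asymptotically average optimal as $\tau\to0$.

The proof in [7] quotes the convergence of normalized discounted values to the average value. It bounds differences of discounted values through a switching policy and mean hitting times, extracts a solution of the average optimality equation, and applies a verification theorem. It then evaluates the learning policy by the martingale stability theorem. We know of no shorter published proof for this algorithm. Recent reductions of the average to the discounted criterion (cf. [13, 14, 16]) could replace some of these steps, but they assume a solution of the average optimality equation.

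Here all of these steps are replaced by two direct consequences of the discounted fixed point equation: an inequality across one transition, and a telescoping identity for expectations. The identity holds for every policy, so it bounds the optimal value and evaluates the learning policy at once. For the convergence of the estimates we keep the outline of [7], with a shorter exploration argument. The only outside results used are the contraction principle, the strong law for i.i.d. variables and bounded convergence.

Let $S$ and $A$ be finite sets of states and actions, let $N=|S|$, and let $r:S\times A\to\mathbb R$ be the reward. Write $\mathbb Q$ for the set of transition laws $q=(q_{ij}(a))$ and $\Pi$ for the set of randomized, history-dependent policies. The state and action at time $t$ are $X_t$ and $\Delta_t$, and $H_t=(X_0,\Delta_0,\dots,X_t)$. Put

$$\psi(i,q|\pi)=\liminf_{T\to\infty}\frac1{T+1}\sum_{t=0}^T E_\pi\big(r(X_t,\Delta_t)\mid X_0=i,q\big),\qquad \psi(i,q)=\sup_{\pi\in\Pi}\psi(i,q|\pi). \tag{1}$$

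We write $P$ and $E$ when the initial state, the law and the policy are understood.

A policy is *$q$-optimal* if it attains $\psi(i,q)$ for every $i$. It is *adaptively optimal* for $\mathcal D\subset\mathbb Q$ if this holds for each $q\in\mathcal D$. As in [7], $\{\pi^n\}$ is an *asymptotic sequence of adaptive policies with nearly optimal properties* for $\mathcal D$ if $\psi(i,q|\pi^n)\to\psi(i,q)$ for all $i\in S$ and $q\in\mathcal D$.

Write $i\to j$ if $q_{ij}(a)>0$ for some $a$. The law $q$ is *communicating*, written $q\in\mathbb Q^*$, if this directed graph is strongly connected. Any state can then be reached from any other along at most $N-1$ arrows. Let $\delta=\delta(q)$ be the smallest positive entry of $q$, and let $\|\cdot\|$ be the maximum norm.

For $0\le\tau<1$ and $u:S\to\mathbb R$, set

$$L_\tau\{q\}u(i,a)=r(i,a)+(1-\tau)\sum_j q_{ij}(a)u(j),\qquad U_\tau\{q\}u(i)=\max_a L_\tau\{q\}u(i,a). \tag{2}$$

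The map $U_\tau\{q\}$ has Lipschitz constant $1-\tau$, and $\|U_\tau\{q\}u\|\le\|r\|+(1-\tau)\|u\|$. The contraction principle therefore gives the following familiar fact.

**Lemma 1.1** (cf. [11]). *For $q\in\mathbb Q$ and $\tau\in(0,1)$, the map $U_\tau\{q\}$ has a unique fixed point $v_\tau$, and $\tau\|v_\tau\|\le\|r\|$.*

Section 2 derives a criterion for near optimality from $v_\tau$. Section 3 checks it for the learning algorithm, and Section 4 treats two examples. The proofs are collected in the Appendix.

## 2 Bounds on the value function

Fix $\tau\in(0,1)$. The first lemma bounds the oscillation of $v_\tau$ independently of $\tau$. Its proof is the chaining argument used for Harnack's inequality on Markov chains (cf. [15]). The constant is crude, but its size plays no role.

**Lemma 2.1.** *If $q\in\mathbb Q^*$, then $\max v_\tau-\min v_\tau\le M:=2N\|r\|\delta^{-N}$.*

*Proof.* Given in the Appendix. ∎

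Define the discrepancy function (cf. [6, 10]) and its zero set by

$$d_\tau(i,a)=v_\tau(i)-L_\tau\{q\}v_\tau(i,a)\ge0,\qquad G_\tau=\{(i,a):d_\tau(i,a)=0\}. \tag{3}$$

We say that a policy *settles on* $G\subset S\times A$ if $P((X_t,\Delta_t)\in G)\to1$ from every initial state.

The next bounds are of a classical type (cf. [11, Theorem 8.5.5], [13, Lemma 6], [16, Section 5.2]). We need them for history-dependent policies.

**Lemma 2.2.** *Let $q\in\mathbb Q$ and $i\in S$. Then (i) $\psi(i,q)\le\tau\max v_\tau$, and (ii) $\psi(i,q|\pi)\ge\tau\min v_\tau$ for every $\pi$ that settles on $G_\tau$.*

*Proof.* Given in the Appendix. ∎

Subtracting (ii) from (i) and using Lemma 2.1 gives the criterion.

**Theorem 2.1.** *If $q\in\mathbb Q^*$ and $\pi$ settles on $G_\tau$, then $0\le\psi(i,q)-\psi(i,q|\pi)\le M\tau$ for all $i\in S$.*

## 3 The learning algorithm and its analysis

We recall the algorithm of [7]. Let $N_n(i|a)$ count the times $t\le n$ with $(X_t,\Delta_t)=(i,a)$. Let $\tilde q^n_{ij}(a)$ be the fraction of those times at which $X_{t+1}=j$. While $N_n(i|a)=0$, the corresponding row of a fixed $q^0\in\mathbb Q$ is used instead. Define

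$$\tilde v_0=0,\qquad \tilde v_{n+1}=U_\tau\{\tilde q^n\}\tilde v_n,\qquad \tilde a_{n+1}(i)\in\arg\max_a L_\tau\{\tilde q^n\}\tilde v_n(i,a). \tag{4}$$

Ties may be broken by any rule based on $H_{n+1}$.

Take numbers $1=b_0>b_1>\cdots>0$ and a strictly increasing $\phi:[0,1]\to[0,1]$ with $\phi(b_n)=b_{n+1}$. The policy $\tilde\pi^\tau$ draws $\Delta_n$ from $\tilde\pi^\tau_n(\cdot|X_n)$, where $\tilde\pi_0^\tau$ is given and

$$\tilde\pi^\tau_{n+1}(a|i)=\phi\big(\tilde\pi^\tau_n(a|i)\big)\qquad(i\in S,\ a\ne\tilde a_{n+1}(i)). \tag{5}$$

The remaining probability goes to $\tilde a_{n+1}(i)$. The hypothesis is that of [7].

**Condition A.** (i) $b_n\to0$ and $\sum_n b_n^N=\infty$. (ii) Every $\tilde\pi^\tau_0(a|i)$ is positive.

This condition implies $\phi(x)\le x$. Indeed, $\phi(x)\le b_{n+1}<x$ on $(b_{n+1},b_n]$, and $\phi(0)\le\inf_n b_n=0$. Hence $\sum_a\phi(\tilde\pi^\tau_n(a|i))\le1$, so the update is a probability distribution and

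$$\tilde\pi^\tau_{n+1}(a|i)\ge\phi\big(\tilde\pi^\tau_n(a|i)\big)\qquad\text{for all }i,a. \tag{6}$$

**Lemma 3.1.** *Let $q\in\mathbb Q^*$ and $\tau\in[0,1)$. Under Condition A and the policy $\tilde\pi^\tau$, we have $\tilde q^n\to q$ almost surely from every initial state.*

*Proof.* Given in the Appendix. ∎

**Lemma 3.2.** *Let $q\in\mathbb Q^*$ and $\tau\in(0,1)$. Under Condition A, $\tilde\pi^\tau$ settles on $G_\tau$.*

*Proof.* Given in the Appendix. ∎

We can now state the main theorem. Part (i) contains Theorem 3.2 of [7].

**Theorem 3.1.** *Assume Condition A.*

*(i) For all $q\in\mathbb Q^*$, $i\in S$ and $\tau\in(0,1)$,*

$$0\le\psi(i,q)-\psi(i,q|\tilde\pi^\tau)\le 2N\|r\|\,\delta(q)^{-N}\,\tau .$$

*In particular, whenever $\tau_n\to0$ in $(0,1)$, the policies $\tilde\pi^{\tau_n}$ form an asymptotic sequence of adaptive policies with nearly optimal properties for $\mathbb Q^*$.*

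*(ii) For each $q\in\mathbb Q^*$ there is $\tau^*(q)>0$ such that $\tilde\pi^\tau$ is $q$-optimal for $0<\tau<\tau^*(q)$.*

*Proof.* Given in the Appendix. ∎

Part (ii) is an adaptive counterpart of Blackwell's result [3] that stationary policies which are optimal for a discount factor close to one are average optimal (see also [4]). That result is not used here.

For a distribution $\mu$ on $S$, put $q^{\tau,\mu}_{ij}(a)=\tau\mu_j+(1-\tau)q_{ij}(a)$. Let ${}^\tau\mathbb Q^*\subset\mathbb Q^*$ consist of all such laws with $q\in\mathbb Q^*$. Theorem 3.1 of [7] asserts that $\tilde\pi^\tau$ is adaptively optimal for ${}^\tau\mathbb Q^*$. As printed, this is false (Example 4.2). The perturbation already acts as a discount, and (4) discounts a second time. The assertion becomes true when the second discount is removed. This correction is not needed for the main theorem.

**Theorem 3.2.** *Under Condition A, the policy $\tilde\pi^0$ is adaptively optimal for ${}^\tau\mathbb Q^*$ for every $\tau\in(0,1)$.*

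*Proof.* Given in the Appendix. ∎

## 4 Two examples

In this section $\beta=1-\tau$.

**Example 4.1.** The model simulated in [7, Section 4] is shown in Table 4.1.

| $i$ | $q_{i\cdot}(1)$ | $r(i,1)$ | $q_{i\cdot}(2)$ | $r(i,2)$ |
|---|---|---|---|---|
| 1 | $(1/3,\,2/3,\,0)$ | 3 | $(2/3,\,1/3,\,0)$ | 2.5 |
| 2 | $(0,\,2/5,\,3/5)$ | 2 | $(3/5,\,2/5,\,0)$ | 1.5 |
| 3 | $(0,\,0,\,1)$ | 1 | $(0,\,1,\,0)$ | 0.5 |

Table 4.1: The three-state model.

Let $G=\{(1,1),(2,2),(3,2)\}$, and let $v$ solve $v(i)=L_\tau\{q\}v(i,a)$ for $(i,a)\in G$. Then

$$x:=v(1)-v(2)=\frac{45}{30+8\beta}\in\Big(1,\frac32\Big),\qquad y:=v(2)-v(3)=1+\frac35\beta x>1 .$$

At the pairs $(1,2)$, $(2,1)$ and $(3,1)$, the differences $v(i)-L_\tau\{q\}v(i,a)$ are respectively

$$\tfrac12-\tfrac13\beta x,\qquad \tfrac35\beta(x+y)-\tfrac12,\qquad \beta y-\tfrac12 .$$

All three are positive for $\tau\le\frac12$, so $v=v_\tau$ and $G_\tau=G$ throughout that range. For such $\tau$, Lemma 3.2 shows that $\tilde\pi^\tau$ settles on $G$, and Theorem 2.1 applies with arbitrarily small parameter. Thus $\tilde\pi^\tau$ is exactly optimal for each of the values $\tau=0.5,\,0.2,\,0.1,\,0.01$ tested in [7].

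**Example 4.2.** Fix $\tau\in(0,1)$ and choose $c$ with

$$\frac{\beta^2}{1+\beta^2}<c<\frac{\beta}{1+\beta}.$$

Let $S=A=\{1,2\}$ and $q_{11}(1)=q_{12}(2)=q_{21}(1)=q_{21}(2)=1$. The rewards are $r(1,1)=c$, $r(1,2)=0$ and $r(2,\cdot)=1$. Take as the true law $p=q^{\tau,\mu}\in{}^\tau\mathbb Q^*$ with $\mu=(1,0)$. It differs from $q$ only in the row $p_{1\cdot}(2)=(\tau,\beta)$.

The fixed point of $U_\tau\{p\}$ is $(c/\tau,\ c/\tau+1-c)$. Indeed, its discrepancy is $c-\beta^2(1-c)>0$ at $(1,2)$ and zero elsewhere. Lemma 3.2, applied to $p$, gives

$$P(X_{t+1}=2)\le P(X_t=1,\Delta_t=2)\to0$$

under $\tilde\pi^\tau$. Hence $\psi(i,p|\tilde\pi^\tau)=c$. Always choosing action 2 gives the stationary distribution $(1,\beta)/(1+\beta)$ and the average reward $\beta/(1+\beta)>c$.

So $\tilde\pi^\tau$ is not adaptively optimal for ${}^\tau\mathbb Q^*$.

## Appendix

### Proof of Lemma 2.1

Since $d_\tau\ge0$ and $\tau\|v_\tau\|\le\|r\|$,

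$$\sum_j q_{ij}(a)v_\tau(j)\le v_\tau(i)+2\|r\|\qquad\text{for all }i,a.$$

The same inequality holds for $w=v_\tau-\min v_\tau\ge0$. Keeping one term of the sum gives $\delta w(j)\le w(i)+2\|r\|$ whenever $i\to j$. Every state is reached from a zero of $w$ along at most $N-1$ arrows. Therefore $w\le2\|r\|\sum_{k=1}^{N-1}\delta^{-k}\le M$. ∎

### Proof of Lemma 2.2

Definition (3) can be written as

$$r(i,a)=\tau v_\tau(i)-d_\tau(i,a)+(1-\tau)\Big(v_\tau(i)-\sum_jq_{ij}(a)v_\tau(j)\Big).$$

Evaluate this at $(X_t,\Delta_t)$, take expectations under any policy, and sum:

$$\sum_{t=0}^TE\,r(X_t,\Delta_t)=\sum_{t=0}^TE\big[\tau v_\tau(X_t)-d_\tau(X_t,\Delta_t)\big]+(1-\tau)E\big[v_\tau(X_0)-v_\tau(X_{T+1})\big].$$

The last term is bounded in $T$. Divide by $T+1$ and let $T\to\infty$. Part (i) follows from $d_\tau\ge0$. Part (ii) follows because $E\,d_\tau(X_t,\Delta_t)\to0$ when the policy settles on $G_\tau$. ∎

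### Proof of Lemma 3.1

Choose $m$ with $\tilde\pi_0^\tau(a|i)\ge b_m$ for all $i,a$. By (6) and induction, $\tilde\pi_t^\tau(a|i)\ge b_{m+t}$.

Fix $(i,a)$ and $n$. Let $\sigma\le\infty$ be the first time $t\ge n$ with $(X_t,\Delta_t)=(i,a)$. Given $H_t$, the process follows a shortest path from $X_t$ to $i$ and then chooses $a$ with probability at least $(\delta b_{m+t+N})^N$, since this prescribes at most $N$ actions and $N-1$ transitions. The event $\{\sigma\ge t\}$ is determined by $H_t$ and contains $\{\sigma=\infty\}$. Hence

$$N\ \ge\ \sum_{t\ge n}P(t\le\sigma<t+N)\ \ge\ P(\sigma=\infty)\sum_{t\ge n}(\delta b_{m+t+N})^N .$$

The last series diverges, so $\sigma<\infty$ almost surely. As $n$ is arbitrary, every pair is used infinitely often almost surely.

Now use the standard realization of the process (cf. [2]). Take independent variables $Y_k(i,a)$ with laws $q_{i\cdot}(a)$, independent also of the randomization of actions. Let the $k$-th use of $(i,a)$ lead to the state $Y_k(i,a)$. Different steps read different variables, so each finite history has the correct probability. The row $\tilde q^n_{i\cdot}(a)$ is then the empirical distribution of the first $N_n(i|a)$ variables $Y_k(i,a)$. Since $N_n(i|a)\to\infty$, the strong law gives $\tilde q^n\to q$. ∎

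### Proof of Lemma 3.2

Fix a sample path on which $\rho_n:=\max_{i,a}\sum_j|\tilde q^n_{ij}(a)-q_{ij}(a)|\to0$. By Lemma 3.1, almost every path has this property. Put $e_n=\|\tilde v_n-v_\tau\|$. From (2) and (4) we get the usual estimate for nonstationary value iteration (cf. [5]):

$$e_{n+1}\le\big\|L_\tau\{\tilde q^n\}\tilde v_n-L_\tau\{q\}v_\tau\big\|\le(1-\tau)e_n+\rho_n\|v_\tau\|. \tag{7}$$

Thus $e_n\to0$, and the middle term of (7) tends to zero as well.

Let $(i,a)\notin G_\tau$. The action $a$ does not maximize $L_\tau\{q\}v_\tau(i,\cdot)$, so $a\ne\tilde a_{n+1}(i)$ for all $n$ from some $n_0$ on. By (5), with $\phi^k$ denoting the $k$-th iterate,

$$\tilde\pi^\tau_{n_0+k}(a|i)\le\phi^k(1)=b_k\to0 .$$

Bounded convergence now gives $P(X_n=i,\Delta_n=a)\le E\,\tilde\pi_n^\tau(a|i)\to0$. ∎

### Proof of Theorem 3.1

Part (i) is Theorem 2.1 combined with Lemma 3.2.

For (ii), note that $G_\tau$ takes only finitely many values as $\tau$ varies. So there is $\tau^*>0$ such that every value taken on $(0,\tau^*)$ is taken at arbitrarily small parameters. If $\tau<\tau^*$, then $\tilde\pi^\tau$ settles on $G_\tau=G_s$ for arbitrarily small $s>0$. By Theorem 2.1 its loss is at most $Ms$ for all these $s$, and is therefore zero. ∎

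### Proof of Theorem 3.2

Let the true law be $p=q^{\tau,\mu}$, and let $v_\tau$, $d_\tau$ and $G_\tau$ refer to $q$. Write $\mu u=\sum_j\mu_ju(j)$, so that

$$L_0\{p\}u=L_\tau\{q\}u+\tau\mu u. \tag{8}$$

Under $\tilde\pi^0$, Lemma 3.1 gives $\rho_n:=\max_{i,a}\sum_j|\tilde q^n_{ij}(a)-p_{ij}(a)|\to0$ almost surely. Subtract constants from the iterates by setting $c_0=0$, $w_n=\tilde v_n-c_n$ and $c_{n+1}=c_n+\tau\mu w_n$. With $e_n=\|w_n-v_\tau\|$, equation (8) yields

$$e_{n+1}\le\big\|L_0\{\tilde q^n\}\tilde v_n-c_{n+1}-L_\tau\{q\}v_\tau\big\|\le(1-\tau+\rho_n)e_n+\rho_n\|v_\tau\|.$$

Eventually $\rho_n\le\tau/2$, so $e_n$ and the middle term tend to zero. Constants do not affect maximizers. The second paragraph of the proof of Lemma 3.2 therefore shows that $\tilde\pi^0$ settles on $G_\tau$ under $p$.

Finally, (3) and (8) give

$$r(i,a)=\tau\mu v_\tau-d_\tau(i,a)+v_\tau(i)-\sum_jp_{ij}(a)v_\tau(j).$$

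Summing expectations as in Lemma 2.2 shows that $\psi(i,p|\pi)\le\tau\mu v_\tau$ for every $\pi$, with equality when $\pi$ settles on $G_\tau$. Hence $\tilde\pi^0$ is $p$-optimal. ∎
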